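# Bimodular integer programs for the cut polytope have exponential size

Claude

*Autonomous unpublished manuscript*

**Abstract**

Call a system $Ax\le b$ in $n$ integer variables *bimodular* if $A$ and $b$ are integral, $A$ has rank $n$, and no $n\times n$ minor of $A$ exceeds 2 in absolute value. We prove that if the cut polytope of the complete graph on $k$ nodes is an affine image of a face of the integer hull of such a system, then the system has $2^{\Omega(k)}$ inequalities. For the traveling salesman polytope on $k$ cities, and for the stable set polytopes of certain $k$-node graphs, the bound is $2^{\Omega(\sqrt k)}$. No complexity assumption and no bound on the encoding length is needed.

*Key words:* bimodular matrix; integer hull; extended formulation; rectangle covering.

---

Our notation follows [1]. For $A\in\mathbb Z^{m\times n}$ of rank $n$ and $b\in\mathbb Z^m$, we write $M(A,b)=\{x: Ax\le b\}$, and $M_Z(A,b)$ for its integer hull. The rows of $A$ indexed by $J$ form $A_J$, and $V(Q)$ is the vertex set of a polyhedron $Q$. A bimodular matrix is *strictly bimodular* if all its $n\times n$ minors lie in $\{0,\pm2\}$. A *bimodular formulation of size $m$* of a polytope $Q$ is a bimodular system of $m$ inequalities together with an affine map that takes $M_Z(A,b)$, or one of its faces, onto $Q$. We assume $m\ge2$. All implied constants are absolute.

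For a pointed polyhedron $Q$, let $rc(Q)$ be the least number of subsets of $V(Q)$ such that, for every face $F$, the set $V(Q)\setminus F$ is a union of some of them. For polytopes this is the rectangle covering number. If a polytope $Q$ is an affine image of a face of $Q'$, then $rc(Q)\le rc(Q')$, as one sees by choosing a vertex of that face above each vertex of $Q$.

Veselov and Chirkov [1] reduced bimodular integer programming to a problem on the cone at one vertex, and Artmann, Weismantel and Zenklusen [2] solved that problem in polynomial time. We ask how far this method reaches when additional variables are allowed. A *linear* extended formulation of $Q$ needs at least $rc(Q)$ inequalities [3], and this number is exponential for the cut polytope [4]. That bound does not transfer to bimodular formulations, because bimodular integer hulls can have extension complexity $2^{m^{\Omega(1)}}$ ([5], Section 5.8; [6]) and complicated facets [7]. The mixed-integer bounds of [5] apply only when few variables are integer. To our knowledge, the only earlier obstruction is the conditional one implied by [2].

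We first show that strictly bimodular integer hulls have $rc=m^{O(1)}$ (Theorem 7). For a general bimodular system we obtain the same bound for every face of the integer hull that is not cut out by the original inequalities (Theorem 10). The lower bounds follow in Corollary 12.

A finite set $W$ of vectors is *unimodular* if every basis of $\operatorname{span}W$ contained in $W$ generates $W$ over $\mathbb Z$. All coordinates in such a basis then lie in $\{0,\pm1\}$. If the columns of a matrix lie in $W$, its kernel vectors of minimal support can be scaled to $\{0,\pm1\}$-vectors, called *circuits*. Every integral kernel vector is a sum of circuits that conform to it in sign. See [8], [9] for these facts and for the standard properties of totally unimodular matrices.

A *joint* is a set $\{0\}$, a set $\{0,\pm v\}$, or a *hexagon* $\{0,\pm v,\pm v',\pm(v+v')\}$ with $v,v'$ independent. A unimodular set that contains a joint contains no other vector of its span. The first lemma is a form of Seymour's theorem [10]. Similar trees appear in [11], [12].

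**Lemma 1** *Let $T$ be totally unimodular with $m$ columns. There is a tree with $O(m^2)$ nodes $\nu$, carrying sets $W_\nu$ whose union $W$ is unimodular, contains the columns and has the same span, such that the following hold.*

*(i) Each edge carries a joint $K$ contained in the sets at both of its ends, and the spans of the two sides of the edge intersect in $\operatorname{span}K$.*

*(ii) Each node is of one of three kinds.*

- *Small: $W_\nu$ has rank at most 5.*
- *Graphic: up to a linear isomorphism, every vector of $W_\nu$ is a difference of two unit vectors.*
- *Cographic: $W_\nu=\{0\}\cup\{\pm w_e\}$, where $e$ runs over the arcs of a connected loopless digraph $G$, and $\sum\xi_ew_e=0$ exactly when $\xi_{(a,b)}=p(a)-p(b)$ for some potential $p$. The hexagons on the tree edges at $\nu$ are distinct, and each comes from the three arcs at a node of degree 3 of $G$, called its center.*

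**Proof.** First we check that two unimodular sets $W',W''$ have a unimodular union if both contain a joint $K$ and their spans intersect in $\Pi=\operatorname{span}K$. Split a basis of the union into $B'\subseteq W'$ and $B''\subseteq W''$. Then $B'\cup K$ spans $W'$, $B''\cup K$ spans $W''$, and
$$\Pi=(\Pi\cap\operatorname{span}B')\oplus(\Pi\cap\operatorname{span}B'').$$
Each summand is spanned by vectors of $K$. This needs proof only when, say, the first summand is a line and $K$ is a hexagon. In that case the nonzero numbers among $\det(B',v)$, $\det(B',v')$, $\det(B',v+v')$ have equal absolute values, so one of the three vanishes. Hence $B'\cup B''$ generates $K$ over $\mathbb Z$, and therefore generates $W'\cup W''$.

Extend the columns to a unimodular set $W$ that is maximal within its span, and let $\rho$ be its rank. We construct a tree with at most $\max(1,\rho^2)$ nodes by induction, ignoring for now the distinctness of hexagons. Assume $\rho\ge6$. By [10], the simple matroid of $W$ is graphic, cographic, or a 1-, 2- or 3-sum of smaller regular matroids. Also, a regular matroid has only one unimodular representation up to signs and linear isomorphism [9].

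In the case of a sum, glue unimodular representations of the two summands along their common elements. The result is unimodular. Without the common elements it represents the sum, as reduction modulo 2 shows. Uniqueness and maximality now give a splitting $W=W'\cup W''$ as in the first paragraph. Both ranks are below $\rho$ because the matroid is simple.

In the cographic case we may take $G$ to be 3-edge-connected. A loop of $G$ gives a splitting. So does a 3-edge cut with at least two nodes on each side: take the arcs meeting one side and the arcs meeting the other. Both ranks drop, since each side contains a cycle. Thus either $W$ splits or a single node suffices.

If $W$ splits along $K$, then $W'$ and $W''$ are maximal by the first paragraph, so they have trees. For each edge of the tree of $W'$, the joint $K$ lies in the span of one side, and hence in that side itself. Direct the edge toward this side. The set at a sink contains $K$. Join this node to the corresponding node for $W''$. The number of nodes is at most $(\rho-1)^2+9\le\rho^2$.

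Finally, if several edges at a cographic node carry the same hexagon $K$, move them to a new adjacent node with set $K$. $\square$

Until Theorem 10 we fix $T$, its tree, and a vector $\sigma\in\{0,1\}^E$, where $E$ is the set of columns. The *parity* of an integral vector $x$ is that of $\sigma x$. For $P\subseteq E$, the vector $x_P$ equals $x$ on $P$ and is zero elsewhere.

Assign each column to a node whose set contains it. The *parts at $\nu$* form a partition of $E$, and each part $P$ has a joint $K_P\subseteq W_\nu$.

- A column $t_j$ assigned to $\nu$ gives the *column part* $\{j\}$, with $K_P=\{0,\pm t_j\}$.
- An edge at $\nu$ gives the *branch part* of all columns assigned beyond it, if there are any. Here $K_P$ is the joint of the edge.

If $Tx=0$, then $Tx_P\in\operatorname{span}K_P$. Extend a basis of $K_P$ to a basis of $W$. The at most two coordinates of $Tx_P$ along the basis of $K_P$ are the *state forms* of $P$. They are linear forms in $x$ with coefficients in $\{0,\pm1\}$.

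At a cographic node, replace each arc $e$ of $G$ by a path with one arc for every part $P$ with $w_e\in K_P$. Contract $e$ if there is no such part. Keep the three arcs of a hexagon part incident to its center. Call the resulting digraph $G'$, and call its nodes other than these centers *terminals*.

If $Tx=0$, write each $Tx_P$ as a combination of the vectors on the arcs of $P$. The coefficients come from a potential $p$ on $G'$. Different choices change $p$, apart from a constant, only at centers. So for terminals $a,b$ the *potential difference* $p(a)-p(b)$ is a linear function of $x$. Summing along a path expresses it as a signed sum of distinct state forms, which extends it to $\mathbb R^E$.

By a *test* we mean a coordinate $x_j$, a state form, a parity form $\sigma x_P$, or a potential difference. There are $m^{O(1)}$ tests, and their coefficients are integers of absolute value at most 2. They do not depend on any objective function.

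**Lemma 2** *If $x_P$ is integral and $Tx_P\in\operatorname{span}K_P$, then $x_P$ is a sum of $\{0,\pm1\}$-vectors $g$ that conform to it in sign and satisfy $Tg\in K_P$.*

**Proof.** Write $Tx_P=\alpha v+\beta v'$ with integers $\alpha,\beta\ge0$ and $v,v',v+v'\in K_P$. Decompose $(x_P,-\alpha,-\beta)$ into conforming circuits of $(T,v,v')$, and restrict them to $P$. $\square$

We shall use the following setting twice. Fix a node $\nu$, a union $E'$ of parts at $\nu$, and weights $y\ge0$ on $E'$ with support $J$. Let $C$ consist of the integral vectors supported on $E'$ with $Tx=0$ and $x_J\ge0$. Assume that $C$ contains odd vectors and that their least weight $\gamma$ is positive.

An *item* is a nonzero $\{0,\pm1\}$-vector $g$, supported in one part $P\subseteq E'$, with $g_J\ge0$ and $Tg\in K_P$. A multiset of items is *balanced* if their images $Tg$ sum to zero. By Lemma 2, applied part by part, $C$ is exactly the set of sums of balanced multisets.

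If $\nu$ is graphic, regard an item with $Tg=e_b-e_a$ as an arc from $a$ to $b$, and an item with $Tg=0$ as a loop. We need at most $m+1$ nodes. Balanced multisets are then circulations.

**Lemma 3** *Let the arcs of a digraph have positive weights and parities. Let $d$ denote distance and $\gamma$ the least weight of an odd closed walk. Every odd directed cycle $\Gamma$ through a node $r$ has an arc $f=(a,b)$ with*
$$d(r,a)+y_f+d(b,r)\ge\gamma .$$

**Proof.** For each node $a$ of $\Gamma$, fix shortest paths from $r$ to $a$ and from $a$ to $r$, with parities $\alpha(a)$ and $\beta(a)$. Suppose the inequality fails for every arc $f=(a,b)$ of $\Gamma$. Then $\alpha(a)+\sigma_f+\beta(b)$ is even. So is $\alpha(b)+\beta(b)$, since the corresponding closed walk is no longer. Hence $\sigma_f\equiv\alpha(a)+\alpha(b)$, and summing over $\Gamma$ shows that $\Gamma$ is even. $\square$

With positive weights, an odd circulation of weight $\gamma$ is a simple directed cycle. If it passes through $r$ and $f$, it consists of a shortest $r$–$a$ path, the arc $f$, and a shortest $b$–$r$ path. Call the parity of the first path its *type*.

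Fix a type that occurs. Let $\mathcal A$ be the set of all shortest $r$–$a$ paths of this parity. Let $\mathcal B$ be the set of all shortest $b$–$r$ paths whose parity makes the total odd. Any member of $\mathcal A$ and any member of $\mathcal B$ form, with $f$, an odd closed walk of weight $\gamma$, so they meet only in $r$. We can therefore define
$$\tau=d(r,\cdot)\ \text{ on the nodes of }\mathcal A,\qquad \tau=-d(\cdot,r)\ \text{ on the nodes of }\mathcal B. \tag{1}$$
The weight of each arc of these paths is the increase of $\tau$ along it. The weight of $f$ is the increase of $\tau$ plus $\gamma$.

If $\nu$ is cographic, replace each arc of $G'$ by a path with one arc for every item of that part with image $\pm w_e$, oriented according to the sign. Contract the arc if there is no such item. Items with image zero become pendant arcs at a terminal. In the resulting digraph $G''$, balanced multisets correspond to integral potentials $p$ with $p(a)\ge p(b)$ on every arc $(a,b)$, the differences being the multiplicities. Weight and parity extend linearly to all integral potentials. The next lemma is related to the theorem of Goemans and Ramakrishnan on parity families [13].

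**Lemma 4** *Let $p^0$ be the potential of an odd balanced multiset. There are nodes $a,b$ of $G''$ with $p^0(a)>p^0(b)$ such that every balanced multiset, with potential $p$, has weight at least $\gamma\,(p(a)-p(b))$.*

**Proof.** Call a node set *closed* if no arc enters it, and identify sets with their indicator potentials. Up to a constant, the potential of a balanced multiset is the sum of its upper level sets, which are closed. So $p^0$ has an odd level set $S$.

Call a closed set *light* if its weight is below $\gamma$. Light sets are even, and the set of all nodes is light. If $Y$ and $Y'$ are light, then so is $Y\cap Y'$ or $Y\cup Y'$. Since
$$1_Y1_{Y'}=1_{Y\cap Y'}=1_Y+1_{Y'}-1_{Y\cup Y'},$$
the integer span of the light sets is a ring, and all its members are even.

Suppose that for all $a\in S$ and $b\notin S$ some light set $Y_{ab}$ contains $a$ but not $b$. Then
$$1_S=1-\prod_{a\in S}\Big(1-\prod_{b\notin S}1_{Y_{ab}}\Big)$$
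lies in the ring, which is impossible. So for some $a\in S$ and $b\notin S$, every closed set containing $a$ but not $b$ has weight at least $\gamma$. Apply this to the level sets of $p$. $\square$

Each node of $G''$ is a terminal or is joined to one by items of a single part. Consequently:

$(*)$ *The number $p(a)-p(b)$ is determined by one potential difference $\ell$ together with the multiplicities of the items in at most two parts.*

For $I\subseteq E$, an integral vector $t$ and $\epsilon\in\{0,1\}$, put
$$Z(I)=\{x\in\mathbb Z^E:\ Tx=t,\ x_I\ge0,\ \sigma x\equiv\epsilon \pmod 2\}.$$
The passage from bimodular systems to such sets, and the use of Seymour's theorem on them, go back to [2]. The next lemma is a variant of Theorem 2 of [1].

**Lemma 5** *Let $Z(I)\ne\emptyset$, and let $cx$ be bounded below on it. There are an integral vector $u$ with $Tu=t$ and a vector $y\ge0$ with support $J\subseteq I$ such that $u_J=0$, $cx=cu+yx$ whenever $Tx=t$, and $yx$ has the same minimum $\gamma$ on $Z(I)$ and on $Z(J)$. If $\gamma>0$, then $x-u$ is odd for all $x\in Z(J)$.*

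**Proof.** The function $cx$ is bounded below on $\{Tx=t,\ x_I\ge0\}$. Let $u$ be an integral minimizer there. Strict complementarity gives $y$, and a rational minimizer $\bar u$ that is positive on $I\setminus J$. If $\sigma u\equiv\epsilon$, both minima are zero.

Otherwise let $x\in Z(J)$. For a suitable large integer $N$, the vector $x-u+2N(\bar u-u)$ is integral and odd, has weight $yx$, and is nonnegative on $\{j\in I:u_j=0\}$. One of its conforming circuits $g$ is odd. Then $u+g\in Z(I)$ and $yg\le yx$. There are finitely many circuits, so the minimum is attained. $\square$

**Lemma 6** *Let $cx$ be bounded below on $Z(I)$, and let $z\in Z(I)$ not be a minimizer. There are at most 24 tests such that no minimizer agrees with $z$ on all of them.*

**Proof.** Root the tree, and let $E_\nu$ be the set of columns assigned to $\nu$ or its descendants. Say that $z$ is *improvable on* a set if some cheaper point of $Z(I)$ equals $z$ outside that set. Choose $\nu$ farthest from the root such that $z$ is improvable on $E_\nu$. Let $Z'$ consist of the points of $Z(I)$ that equal $z$ outside $E_\nu$.

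We claim that there are at most seven parts at $\nu$ inside $E_\nu$, and at most one test $\ell$, such that no minimizer over $Z'$ equals $z$ on these parts and agrees with $z$ on $\ell$.

Apply Lemma 5 to $Z'$, in the variables $E_\nu$. If $\gamma=0$, take no parts and take $\ell=x_j$, where $j\in J$ and $z_j>0$. Otherwise we are in the setting above with $E'=E_\nu$. Write $z-u$ as the sum of a balanced multiset $X$, which is odd and has weight greater than $\gamma$. If a minimizer $x$ equals $z$ on some parts, then $x-u$ is the sum of an odd balanced multiset of weight $\gamma$ with the same items as $X$ in those parts. We consider the three kinds of nodes.

*The node is small.* Decompose $X$ into minimal balanced multisets. Each has at most six items, and one of them is odd. Adding one more item if necessary, we find at most seven items of $X$ of total weight greater than $\gamma$. Take their parts.

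*The node is graphic.* Items of weight zero come in opposite pairs, and closed walks of weight zero are even. After switching parities at nodes, we may assume that these arcs are even and contract them. All weights are now positive, and $\gamma$ is unchanged.

Choose an odd cycle $\Gamma$ in $X$, an arc $e$ of $\Gamma$ with tail $r$, and an arc $f$ as in Lemma 3. If $X$ contains $f$ more than once, the part of $f$ suffices. Otherwise consider each type that occurs. By (1), a circulation that uses $f$ once and otherwise only arcs of $\mathcal A$ and $\mathcal B$ has weight $\gamma$. So $X$ has another arc, which lies on no cycle of this type. Take the parts of $e$, of $f$, and of these at most two arcs.

*The node is cographic.* Apply Lemma 4 to $X$, and put $\mu=p^0(a)-p^0(b)\ge1$. Suppose that every item of $X$ occurs in some balanced multiset of weight $\gamma$ with $p(a)-p(b)=\mu$. A sum of $N$ such multisets contains $X$, for some $N$. Removing $X$ leaves a balanced multiset with $p(a)-p(b)=(N-1)\mu$ and weight below $(N-1)\gamma$, contrary to Lemma 4. So some item of $X$ occurs in no such multiset. Take its part, together with the parts and the test given by $(*)$. This proves the claim.

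Now take $\ell$, the coordinates of the chosen column parts, and the state and parity forms of the chosen branch parts. Unless $\nu$ is the root, add the state and parity forms of $E_\nu$. These are at most 24 tests.

Suppose a minimizer $x$ over $Z(I)$ agrees with $z$ on all of them. Two points of $Z(I)$ that agree on the state and parity forms of a part can exchange their coordinates on it and remain in $Z(I)$. Hence the point equal to $x$ on $E_\nu$ and to $z$ elsewhere is a minimizer over $Z'$. Overwrite it by $z$ on the chosen branch parts. This does not raise the cost, because $z$ is not improvable on them. Neither change affects $\ell$, so the claim is contradicted. $\square$

**Theorem 7** *If $T$ is totally unimodular with $m$ columns, then $rc(\operatorname{conv}Z(E))=m^{O(1)}$. If $A$ is strictly bimodular with $m$ rows, then $rc(M_Z(A,b))=m^{O(1)}$ for every integral $b$.*

**Proof.** Put $\beta=2m(m+1)$ and $H=24!\,\beta^{24}$. Consider the set $Z(E)$, its subsets $\{x_j\ge1\}$ and $\{x_j\ge2\}$, and its subsets obtained by prescribing at most 24 tests modulo some $q\le H(H+1)$. These are $m^{O(1)}$ sets. Let $cx$ be bounded below, and let $z$ not be a minimizer. We show that one of the sets contains $z$ and no minimizer.

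Apply Lemma 5. If $\gamma=0$, use $\{x_j\ge1\}$ for a suitable $j\in J$. So let $\gamma>0$, and put $\Lambda=\{x\in\mathbb Z^E:Tx=0,\ x_J=0\}$. All vectors of $\Lambda$ are even, so the set of minimizers over $Z(J)$ is invariant under $\Lambda$.

Decomposition into conforming circuits shows that each minimizer lies in $u+g+\Lambda$ for a circuit $g$. If $z_j\ge2$ for some $j\in J$, we can therefore use $\{x_j\ge2\}$. Otherwise $z\in u+g'+\Lambda$, where $g'$ is a sum of at most $m$ circuits.

Apply Lemma 6 to $Z(J)$, and collect the tests into a map $\Phi$. For each minimizer, the vector $v=\Phi(g'-g)$ lies outside the lattice $\Phi\Lambda$. The entries of $v$ are at most $\beta$ in absolute value. The same bound holds for the images of circuits that generate $\Phi\Lambda$.

Choose a maximal independent set of these generators, with a nonzero maximal minor $D$ (take $D=1$ if $\Phi\Lambda=0$). Put $q=|D|(H+1)$. Suppose that $v-qw\in\Phi\Lambda$ for an integral $w$. Append $v$ to the chosen generators. Every minor that uses all these vectors is divisible by $q$ and is at most $H$ in absolute value, so it vanishes. Hence $w\in\operatorname{span}\Phi\Lambda$, and $Dw\in\Phi\Lambda$ by Cramer's rule. This gives $v\in\Phi\Lambda$, a contradiction. Thus no minimizer $x$ has $\Phi x\equiv\Phi z\pmod q$.

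For the second statement, take a nonsingular $n\times n$ submatrix $A_B$. The matrix $AA_B^{-1}$ is totally unimodular, so $A\mathbb R^n$ is the kernel of a totally unimodular matrix. Since $A_B\mathbb Z^n$ has index 2 in $\mathbb Z^n$, the slack vectors $b-Ax$ of the integer points of $M(A,b)$ form a set $Z(E)$. $\square$

For example, the odd-red bipartite perfect matching polytope studied in [6], [7] has polynomial rectangle covering number.

For a general bimodular matrix, different vertices lead to different matrices $T$, and the argument above gives no common family of tests. On the other hand, the parity will be expressible by a linear form that is small on circuits. The next two lemmas exploit this. In both, $y$ is positive on all of $E$, and $\mathcal O$ is the set of odd vectors of least weight $\gamma$ in $\{x\in\mathbb Z^E:Tx=0,\ x\ge0\}$. Its members are circuits with entries 0 and 1. For $S\subseteq E$, let $C_S$ be the cone of nonnegative real kernel vectors supported in $S$.

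**Lemma 8** *There are $m^{O(1)}$ pairs $(S,\Phi)$, where $S\subseteq E$ and $\Phi$ consists of at most 12 tests, with the following properties. The tests in $\Phi$ take values in $[-2,2]$ on nonnegative circuits. On $C_S$, the function $yx$ is a linear combination of these tests. Each $s\in\mathcal O$ lies in one of the cones $C_S$.*

**Proof.** We use items with $E'=J=E$. At any node, a nonnegative circuit is the sum of a minimal balanced multiset. Such a multiset repeats no image $Tg$, and in the cographic case its potential is a single closed set. So all tests other than parity forms take values in $[-2,2]$ on nonnegative circuits. We use no parity forms.

Let $s\in\mathcal O$. Say that $\Phi$ *settles* $s$ if $s$ minimizes $yx$ over $\{x\in C_E:\Phi x=\Phi s\}$. In that case fix a dual optimum, depending only on $\Phi$ and $\Phi s$, and let $S$ be the set of columns of reduced cost zero. This gives $m^{O(1)}$ pairs, which serve for all $s$ that are settled by at most 12 tests. A unit vector is settled by its coordinate, so assume that $s$ is not a unit vector.

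Call a nonnegative vector $g$ supported on a part $P$ *cheapest* if it has least weight among such vectors with image $Tg$. Call an integral $g$ *rigid* if it is cheapest and all integral cheapest vectors on $P$ with this image have the same parity.

The restriction of $s$ is cheapest on at least one side of each tree edge. Otherwise each side has a cheaper integral replacement. Each replacement alone makes $s$ even, so the two together give a cheaper odd vector. Direct each edge away from a side on which $s$ is cheapest, and let $\nu$ be a sink. Then $s_P$ is cheapest for every part $P$ at $\nu$.

In three situations $s$ is settled.

(a) Some $s_P$ is not rigid. The state forms of $P$ settle $s$, because the corresponding linear program has an integral optimum whose parity can be chosen freely inside $P$.

(b) The node is small. Then $s$ meets at most six parts, and their state forms settle it.

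(c) The node is cographic. Apply Lemma 4 to $s$, and take $\ell$ and the state forms of the parts in $(*)$. Let a rational $x\in C_E$ agree with $s$ on these tests. Overwriting $x$ by $s$ on those parts does not raise its weight. After scaling to an integral vector, Lemma 4 and $(*)$ give $yx\ge\gamma$.

It remains to treat a graphic node with every $s_P$ rigid. The items of $s$ form a simple cycle $\Gamma$. Those from one part involve at most three nodes and form a path, so we may take each nonzero $s_P$ as a single arc. Choose an arc $e$ of $\Gamma$ with tail $r$, and choose $f$ by Lemma 3. Define $\mathcal A$, $\mathcal B$ and $\tau$ for the type of $\Gamma$. Extend $\tau$ arbitrarily to the other nodes and regard it as a linear form. Call the parts of $e$ and $f$ *special*.

In the other parts, call an item *allowed* if it is rigid, lies on a path of $\mathcal A$ or $\mathcal B$, and does not leave $r$. Let $S$ be the union of the supports of the allowed items and, in each special part $P$, of the cheapest vectors with image $Ts_P$. Then $s\in C_S$. The set $S$ depends only on $\nu$, three nodes, two parities, and the special parts with their images. So there are $m^{O(1)}$ possibilities.

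We claim that $yx_P=\tau(Tx_P)$ for every integral $x\in C_S$ and every non-special part $P$. Allowed arcs from $\mathcal A$ and from $\mathcal B$ have no common node, and $K_P$ involves at most three nodes. So all allowed items of $P$ come from one family, say $\mathcal A$. The other case is symmetric.

Take a sum $w\ge x_P$ of allowed items of $P$. By (1), $yw=\tau(Tw)$. Decompose $x_P$ and $w-x_P$ into items by Lemma 2. Together these items split into cycles and into paths between nodes of $\mathcal A$. Each path weighs at least the increase of $d(r,\cdot)$ along it. Hence there are no cycles, and each item weighs exactly the increase of $d(r,\cdot)$.

It remains to see that these paths visit only nodes of $\mathcal A$. This could fail only if all allowed items of $P$ run from $a_1$ to $a_2$, while some path is $a_1,a_3,a_2$. By rigidity this path has the parity of an allowed item. Substituting it for that item in a path of $\mathcal A$ gives another path of $\mathcal A$, so $a_3$ is a node of $\mathcal A$ after all. The claim follows.

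On a special part, $yx_P$ is a linear function of $Tx_P$ by complementary slackness. Since $\sum_P\tau(Tx_P)=0$, the function $yx$ is a linear combination on $C_S$ of the state forms of the special parts. $\square$

**Lemma 9** *Suppose that $\omega\in\mathbb Z^E$ satisfies $\omega\equiv\sigma\pmod2$ and $|\omega g|\le2$ for all circuits $g$. Then there are $m^{O(1)}$ vectors $\eta\in\mathbb Z^E$, each with $\eta x\equiv\sigma x \pmod 2$ on the integral kernel of $T$, such that every $s\in\mathcal O$ has only $O(1)$ nonzero entries on the support of one of them.*

**Proof.** Take a pair $(S,\Phi)$ from Lemma 8. For the circuits $g\in C_S$, the vectors $\Phi g$ have at most 12 entries, all in $\{0,\pm1,\pm2\}$. They lie in an open half-space because $yg>0$. Only finitely many such configurations exist, so there is an integral $\lambda$ with entries $O(1)$ such that $\lambda\Phi g\ge1$ for all these $g$.

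The form $\omega+2\lambda\Phi$ is thus nonnegative on $C_S$. By Farkas' lemma and total unimodularity, there is an integral $\pi$ such that
$$\eta=\omega+2\lambda\Phi-\pi T$$
is nonnegative on $S$. For $s\in\mathcal O\cap C_S$ we have $\eta s=\omega s+2\lambda\Phi s=O(1)$. $\square$

We now turn to an arbitrary bimodular system with $m$ inequalities, and write $M=M(A,b)$.

**Theorem 10** *Every face $F$ of $M_Z$ is the intersection of $M_Z$ with a face of $M$, or satisfies $rc(F)=m^{O(1)}$.*

**Proof.** Let $F\neq\emptyset$ be the set of minimizers of $cx$ over $M_Z$, and let $U$ be the set of minimizers over $M$. If $U$ contains an integer point, then $F=U\cap M_Z$. If $A$ is strictly bimodular, Theorem 7 applies. Assume that neither holds.

Let $u$ be a vertex of $U$, and let $I$ be the set of rows tight at $u$. Since $u\notin\mathbb Z^n$, any $n$ independent rows with integer values at $u$ have determinant $\pm2$. Hence $A_I$ is strictly bimodular, $2u$ is integral, and some row $a$ of $A$ has $au\notin\mathbb Z$.

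By Theorem 2 of [1], every vertex of $M_Z(A_I,b_I)$ lies on an edge of $M$. So $cx$ has the same minimum over $M_Z(A_I,b_I)$ as over $M_Z$. Apply Lemma 5 to the slack vectors of $A_Ix\le b_I$. We obtain $J\subseteq I$ and positive weights $y$ on $J$ such that, with $s(x)=b_J-A_Jx$,
$$cx=cu+ys(x),\qquad \min_{x\in M_Z}ys(x)=\min\{ys(x):x\in\mathbb Z^n,\ s(x)\ge0\}>0. \tag{2}$$
In particular, $b_J\notin A_J\mathbb Z^n$.

Choose a row basis $B\subseteq I$ that contains a maximal independent subset of $J$. The matrix $A_IA_B^{-1}$ is totally unimodular, so $L=A_J\mathbb R^n$ is the kernel of a totally unimodular matrix $T$. For $w\in L$, let $\xi(w)$ solve $A_J\xi=w$ and $A_{B\setminus J}\xi=0$. Since $2A_B^{-1}$ is integral, $2a\xi(w)=\omega w$ for an integral vector $\omega$.

If $w\in L$ is integral, then $\xi(w)\in A_B^{-1}\mathbb Z^n=\mathbb Z^n\cup(u+\mathbb Z^n)$. Therefore $\omega w$ is even on $A_J\mathbb Z^n$ and odd on $b_J+A_J\mathbb Z^n$, and these two cosets exhaust $L\cap\mathbb Z^J$. Take $\sigma=\omega\bmod2$. By (2), $s(z)\in\mathcal O$ for every vertex $z$ of $F$.

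Let $g$ be a circuit of $T$. Then $\xi(g)$ is annihilated by $n-1$ independent rows of $A_I$. A row $j$ with $g_j=\pm1$ completes them to a matrix of determinant $\pm2$. Replacing that row by $a$ gives determinant $\pm2a\xi(g)$. Hence $|\omega g|\le2$, and Lemma 9 applies.

It follows that the vertices of $F$ are covered by $m^{O(1)}$ polyhedra of the form
$$R=\{x\in M:\ s_j(x)=s_j(z)\text{ for all }j\in D\},$$
where $z\in V(F)$ and $D$ is the support of one of the vectors $\eta$.

We show that $R$ is integral. The row vector $h=\frac12\eta A_J$ is integral, because $\eta$ is even on $A_J\mathbb Z^n$. Suppose that $x$ is a non-integral vertex of $R$. Among the rows in $D$ and the rows tight at $x$, choose a basis that contains a maximal independent subset of $D$. Its determinant is $\pm2$, so it generates the lattice of all integral row vectors that take an integer value at $x$.

This lattice contains $h$, since $hx=hz$. As $h$ lies in the span of the rows in $D$, it is an integer combination of them, and so $hu\in\mathbb Z$. But $hu=\frac12\eta b_J$, and $\eta b_J$ is odd. Thus $R$ is integral, and $R\subseteq M_Z$.

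Finally, let $F'$ be a face of $F$, and let $z\in V(F)\setminus F'$ lie in $R$. Then $F'\cap R$ is a face of $R$. Either it is empty, or some inequality $A_ix\le b_i$ is tight on it and slack at $z$. So the sets $V(F)\cap R$ and $V(F)\cap R\cap\{A_ix<b_i\}$ show that $rc(F)=m^{O(1)}$. $\square$

**Corollary 11** *If $Q$ is a polytope and $Q\times Q$ has a bimodular formulation of size $m$, then $rc(Q)=m^{O(1)}$.*

**Proof.** For a non-empty face $G$ of $Q$, the preimage $F_G$ of $G\times Q$ in the formulation is a face of $M_Z$. It maps onto the second factor $Q$. If some $F_G$ satisfies the second alternative of Theorem 10, we are done.

Otherwise every $F_G$ is obtained from $M_Z$ by making some of the inequalities $Ax\le b$ tight. For each vertex $v$ of $Q$ choose $z_v\in F_{\{v\}}$. Then $v\notin G$ exactly when some inequality that is tight on $F_G$ is slack at $z_v$. The sets $\{v:A_iz_v<b_i\}$, together with $V(Q)$, give $rc(Q)\le m+1$. $\square$

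**Corollary 12** *Every bimodular formulation of the cut polytope of the complete graph on $k$ nodes has size $2^{\Omega(k)}$. Every bimodular formulation of the traveling salesman polytope on $k$ cities has size $2^{\Omega(\sqrt k)}$. The latter bound also holds for the stable set polytopes of a suitable sequence of $k$-node graphs.*

**Proof.** Let $Q_k=\operatorname{conv}\{xx^T:x\in\{0,1\}^k\}$. For $a\in\{0,1\}^k$, the function $(1-a^Tx)^2$ is affine in $xx^T$, so the vertices with $a^Tx=1$ span a face. A family of sets attaining $rc(Q_k)$ therefore gives $rc(Q_k)$ rectangles that cover the $3^k$ pairs $(a,x)$ with $a^Tx=0$ and contain no pair with $a^Tx=1$. Kaibel and Weltge [14] showed that such a rectangle contains at most $2^k$ of the former pairs. Hence $rc(Q_k)\ge(3/2)^k$.

The polytope $Q_{2k}$ projects onto $Q_k\times Q_k$. By Corollary 11, bimodular formulations of $Q_k$ have size $2^{\Omega(k)}$. The cut polytope on $k+1$ nodes is affinely isomorphic to $Q_k$. Moreover, $Q_k$ is an affine image of a face of a traveling salesman polytope on $O(k^2)$ cities, and of a face of the stable set polytope of a graph with $O(k^2)$ nodes ([4], Section 3). Bimodular formulations pass to faces and affine images without change of size. $\square$

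The bound for the cut polytope is optimal up to the constant in the exponent, since this polytope is an image of a unimodular simplex with $2^{k-1}$ facets.

The bound 2 on the minors cannot be replaced by $4k^3$ for $Q_k$, as the usual encoding of cliques shows. Take variables $x_v\in[0,1]$ for the $2k$ literals of $k$ Boolean variables. For each pair $v,w$ of literals of different variables, take a variable $x_{vw}$ with $0\le x_{vw}\le x_v$ and $x_{vw}\le x_w$. These constraints are totally unimodular. Add the equations $\sum x_v=k$ and $\sum x_{vw}=\binom k2$. Expansion along the two new rows bounds all minors by $4k^3$. The system has $O(k^2)$ inequalities, and its integer hull projects onto $Q_k$. Whether Corollary 12 holds for every fixed bound on the minors is left open.
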